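# A short proof of the ordering of MIPS-to-NNS reductions for randomized partition trees

Claude

*Autonomous unpublished manuscript*

**Abstract** Maximum inner product search (MIPS) can be reduced to nearest-neighbour search (NNS) in several ways. Keivani, Sinha and Ram (2018) ordered four such reductions by the distance ratios that govern randomized partition trees. We give a short proof of this ordering. Each ratio depends on the reduction through one number, and three of these numbers are the geometric mean, the arithmetic mean and an upper bound of the same two quantities. The fourth reduction has a remainder term, which the original proof treats as zero. Under that convention we recover the whole theorem in one step. With the remainder kept, the comparisons with the fourth reduction are false as printed. We give counterexamples and a necessary and sufficient condition for these comparisons to hold.

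**Keywords** Maximum inner product search · Nearest neighbour search · Randomized partition trees · Potential function

## 1 Introduction

In maximum inner product search (MIPS), we store a finite set $S\subset\mathbb R^d$ and answer a query $q$ with a point of $S$ that maximizes $q^\top x$. A common approach maps the data by a function $P$ and the query by a function $Q$, and then runs nearest-neighbour search (NNS) on the images. For randomized partition trees (RPTs), the guarantee depends on the ratios

$$\frac{\|Q(q)-P(y)\|}{\|Q(q)-P(x)\|},\qquad q^\top y\ge q^\top x,$$

and smaller ratios are better.

The main theorem of Keivani et al. (2018), hereafter KSR, states that four standard reductions have increasing ratios in the order **T1**, **T3**, **T2**, **T4**. Its proof rewrites each ratio as a perturbation of the first and compares the perturbations. It also discards a small term in **T4**. This suggests two questions:

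- Can all the comparisons be made in one step?
- What is true when the discarded term is kept?

For the first, we look at the inner product at which a reduction's squared distance would vanish. This *root* determines every ratio, so it suffices to sort four numbers (Theorem 1). For the second, one subtraction gives an exact criterion (Theorem 2).

The printed statement cannot be proved literally, because its comparisons with **T4** have counterexamples. We prove the comparisons among **T1**, **T2** and **T3** as stated. We prove those with **T4** in full under the conventions of KSR's proof, and determine exactly when they hold without those conventions.

Section 2 gives the definitions and reviews earlier work. Section 3 contains the proofs, which rely on no cited result. Section 4 gives the counterexamples, and Sect. 5 concludes.

## 2 Background and related work

### 2.1 Existing reductions from MIPS to NNS

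Let $s=\|q\|>0$ and $\beta=\max_{z\in S}\|z\|>0$. Let $\beta_1\ge\max\{\beta,s\}$ be the largest norm of any data point or admissible query. Fix $c>1$ and an integer $m\ge1$, and put $\alpha=c\beta$. The reductions are as follows.

- **T1** (Neyshabur and Srebro 2015):
$$P_1(z)=\Big(\tfrac z\beta,\sqrt{1-\tfrac{\|z\|^2}{\beta^2}}\Big),\qquad Q_1(q)=\big(\tfrac qs,0\big).$$
- **T2** (Neyshabur and Srebro 2015):
$$P_2(z)=\Big(\tfrac z{\beta_1},\sqrt{1-\tfrac{\|z\|^2}{\beta_1^2}},0\Big),\qquad Q_2(q)=\Big(\tfrac q{\beta_1},0,\sqrt{1-\tfrac{s^2}{\beta_1^2}}\Big).$$
- **T3** (Bachrach et al. 2014):
$$P_3(z)=\big(z,\sqrt{\beta^2-\|z\|^2}\big),\qquad Q_3(q)=(q,0).$$
- **T4** (Shrivastava and Li 2014), with $r=\|z\|/\alpha$:
$$P_4(z)=\big(\tfrac z\alpha,r^2,r^4,\dots,r^{2^m}\big),\qquad Q_4(q)=\big(\tfrac qs,\tfrac12,\dots,\tfrac12\big).$$

Write $D_j(z)=\|Q_j(q)-P_j(z)\|^2$. Expanding the square gives the known formulas

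$$
\begin{aligned}
D_1(z)&=2-\frac{2q^\top z}{\beta s}, & D_2(z)&=2-\frac{2q^\top z}{\beta_1^2},\\
D_3(z)&=\beta^2+s^2-2q^\top z,\qquad & D_4(z)&=1+\frac m4-\frac{2q^\top z}{\alpha s}+f(z),
\end{aligned}\tag{1}
$$

where $f(z)=r^{2^{m+1}}$. The last formula uses the telescoping sum $\sum_{i=1}^m(r^{2^i}-\frac12)^2=\frac m4-r^2+r^{2^{m+1}}$. The *remainder* $f(z)$ increases with $\|z\|$, and for $\|z\|\le\beta$ it satisfies

$$0\le f(z)\le\varepsilon:=c^{-2^{m+1}}.$$

Throughout, $x$ and $y$ have norm at most $\beta$ and satisfy $q^\top y\ge q^\top x$. The ratios to be compared are

$$R_j=\sqrt{D_j(y)/D_j(x)}.$$

We write $\bar R_4$ for the ratio formed from $\bar D_4=D_4-f$.

We exclude only $x=\beta q/s$, where $y=x$ and $R_1$ is $0/0$. By Cauchy–Schwarz we then have $q^\top x<\beta s$. Also $D_4(x)>0$, since $\|x/\alpha\|<\|q/s\|$.

### 2.2 Randomized partition trees

An RPT splits the data recursively along random directions and searches the leaf containing the query. Dasgupta and Sinha (2013) bound its failure probability in terms of a potential function. List $S$ as $x_{(1)},\dots,x_{(n)}$ by decreasing inner product with $q$. Following Eq. 8 of KSR, the potential of **Tj** is

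$$\Phi^{(j)}_k=\frac1k\sum_{i=2}^k\sqrt{\frac{D_j(x_{(1)})}{D_j(x_{(i)})}},\qquad 2\le k\le n.\tag{2}$$

An ordering of the ratios therefore gives an ordering of the potentials.

### 2.3 Existing comparisons of the reductions

KSR state two results:

- **Their Theorem 2.** If $m\ge4(2/c-1)$, then $R_1\le\min\{R_2,R_3,R_4\}$.
- **Their Theorem 3.** If $m\ge\frac8c\max\{s/\beta,\beta/s\}$, then $R_1\le R_3\le R_2\le R_4$.

Their proofs adopt two conventions. First, they treat $f$ as zero for large $m$, so the quantity they compare is $\bar R_4$. Second, the proof of Theorem 3 sets $\beta_1=\max\{\beta,s\}$. Its hypothesis then becomes

$$m\ge\frac{8\beta_1^2}{c\beta s}.\tag{3}$$

We use the form (3), which allows any $\beta_1$.

KSR's argument is the only earlier proof of the ordering that we know of. The thresholds on $m$ in our Theorem 1 occur in it, and the monotonicity we use is the elementary fact behind their Lemma 1. Our saving comes from comparing roots. This removes the separate lemma, the three rewritings of ratios in terms of $R_1$, and the second proof that compares the resulting offsets.

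Related effects are known for hashing. Huang et al. (2018) normalize the query to reduce the distortion seen in **T3** and **T4**. Yan et al. (2018) show that a large normalizing constant harms hashing based on **T1**. Neyshabur and Srebro (2015, Lemma 1) show that the remainder in **T4** can misorder a long vector and a short one. Our first counterexample uses their device.

## 3 Ordering the reductions

We begin with both theorems of KSR, in the form that their proofs address.

**Theorem 1** *We have $R_1\le R_3\le R_2\le1$. Moreover, $R_1\le\bar R_4$ if $m+4\ge8/c$, and $R_2\le\bar R_4$ if $m+4\ge8\beta_1^2/(c\beta s)$. In particular, (3) implies*

$$R_1\le R_3\le R_2\le\bar R_4.$$

*Proof* By (1), each of $D_1,D_3,D_2,\bar D_4$ is a positive multiple of $h-q^\top z$, with respective roots

$$h_1=\beta s,\qquad h_3=\frac{\beta^2+s^2}{2},\qquad h_2=\beta_1^2,\qquad h_4=\frac{c\beta s(m+4)}8.$$

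The squared ratio belonging to a root $h>q^\top x$ is

$$1-\frac{q^\top(y-x)}{h-q^\top x},\tag{4}$$

which is at most $1$ and nondecreasing in $h$. Now $q^\top x<h_1\le h_3\le h_2$, because these three roots are the geometric mean, the arithmetic mean and an upper bound of $\beta^2$ and $s^2$. The two conditions on $m$ say that $h_1\le h_4$ and $h_2\le h_4$. □

The root also explains why **T1** comes first, without any calculation for its competitors.

**Corollary 1** *Let $(P,Q)$ be any reduction for which $\|Q(q)-P(z)\|^2$ is a positive multiple of $h-q^\top z$ on the ball $\|z\|\le\beta$, for some $h$. Then its ratio is at least $R_1$.*

*Proof* The squared distance at $z=\beta q/s$ is nonnegative, so $h\ge\beta s=h_1$. Apply (4). □

We now keep the remainder. For $j\in\{1,2,3\}$ put

$$\sigma_j=\frac{2(h_4-h_j)}{\alpha s}.$$

The hypothesis of KSR's Theorem 2 is exactly $\sigma_1\ge0$, and (3) is exactly $\sigma_2\ge1$.

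**Theorem 2** *For every $m\ge1$ and $j\in\{1,2,3\}$,*

$$R_j\le R_4\iff R_j^2\,\big(\sigma_j+f(x)\big)\le\sigma_j+f(y).\tag{5}$$

*If $\sigma_j\ge0$, then $R_j\le R_4$ whenever $\|y\|\ge\|x\|$, and every pair satisfies*

$$R_4^2\ge\min\Big\{R_j^2,\ \frac{\sigma_j}{\sigma_j+\varepsilon}\Big\}.\tag{6}$$

*Proof* By (1), $D_4=\mu D_j+\sigma_j+f$ for a constant $\mu>0$. Subtracting $\rho$ times this identity at $x$ from the identity at $y$ gives

$$D_4(x)(R_4^2-\rho)=\mu D_j(x)(R_j^2-\rho)+\big[\sigma_j+f(y)-\rho(\sigma_j+f(x))\big].$$

Taking $\rho=R_j^2$ proves (5). Now let $\sigma_j\ge0$. If $\|y\|\ge\|x\|$, the right side of (5) holds because $f(y)\ge f(x)$ and $R_j\le1$. If $\rho$ is the minimum in (6), both terms on the right of the display are nonnegative, which proves (6). □

This gives the ordering for **T4** itself, with an explicit bound on how large $m$ must be.

**Corollary 2** *Assume (3). Then*

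$$R_1\le R_3\le R_2\le\sqrt{1+\varepsilon}\,R_4
\qquad\text{and}\qquad
\Phi_k^{(1)}\le\Phi_k^{(3)}\le\Phi_k^{(2)}\le\sqrt{1+\varepsilon}\,\Phi_k^{(4)}.$$

*The factor $\sqrt{1+\varepsilon}$ can be removed from the first chain if $q^\top(y-x)\ge2\beta_1^2\varepsilon$. It can be removed from the second if $q^\top(x_{(1)}-x_{(2)})\ge2\beta_1^2\varepsilon$.*

*Proof* Since $\sigma_2\ge1$ and $R_2\le1$, inequality (6) gives

$$R_4^2\ge\min\Big\{R_2^2,\frac1{1+\varepsilon}\Big\}\ge\frac{R_2^2}{1+\varepsilon}.$$

Suppose $q^\top(y-x)\ge2\beta_1^2\varepsilon$. As $h_2-q^\top x\le2\beta_1^2$, formula (4) gives $R_2^2\le1-\varepsilon\le1/(1+\varepsilon)$, so the minimum is $R_2^2$. The other ratio inequalities are in Theorem 1. Summing as in (2) gives the claims about potentials. □

For fixed $c$, the quantity $\varepsilon$ tends to zero doubly exponentially in $m$. Thus $R_1\le R_3\le R_2\le R_4$ holds for all large $m$ whenever $q^\top y>q^\top x$. The same is true of the potentials whenever the MIPS solution is unique.

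## 4 Counterexamples to the printed statement

We show that neither convention of Sect. 2.3 can simply be omitted. In both examples $q=(1,0)$, $S=\{x,y\}$ and $\beta=s=1$.

### 4.1 Counterexample 1: the remainder

Let $\beta_1=1$, $y=(0,0)$ and $x=(-t,\sqrt{1-t^2})$, where $0\le t\le1$. By (1),

$$R_1^2=R_2^2=R_3^2=\frac1{1+t},\qquad R_4^2=\frac{1+m/4}{1+m/4+2t/c+\varepsilon}.$$

At $t=0$ we get $R_4<1=R_1=R_2=R_3$, for every $c>1$ and every $m$. By continuity, $R_4$ remains the smallest ratio for small $t>0$, so excluding ties does not help.

Hence the **T4** clauses of KSR's Theorems 2 and 3 fail at every finite $m$. So does that of their Corollary 2, since here $\Phi_2^{(j)}=R_j/2$.

In this example $f(y)=0$ and $f(x)=\varepsilon$. For $\sigma_j\ge0$, criterion (5) therefore fails exactly when $R_j^2>\sigma_j/(\sigma_j+\varepsilon)$. This is the threshold in (6).

### 4.2 Counterexample 2: the bound on query norms

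Let $y=(0,1)$, $x=(-1,0)$, $c=2$ and $m=4$. Suppose that another admissible query has norm $2$ and that $\beta_1=2$. The printed hypothesis $m\ge\frac8c\max\{s/\beta,\beta/s\}$ holds, but

$$R_2^2=\frac45,\qquad \bar R_4^2=\frac23,\qquad R_4^2=\frac{2+\varepsilon}{3+\varepsilon}<\frac34.$$

So even without the remainder, the condition on $m$ must involve $\beta_1$, as (3) does.

## 5 Conclusions

With the remainder of **T4** set aside, the four reductions are ordered by their roots, and the comparison rests on the inequality $\beta s\le(\beta^2+s^2)/2\le\beta_1^2$. With the remainder kept, Theorem 2 decides every comparison with **T4**. Under (3), the ordering can fail only for nearly tied pairs, and then by a factor of at most $\sqrt{1+\varepsilon}$.

These results order the potentials that enter the RPT guarantee. They do not order the actual failure probabilities. KSR also asked for an optimal reduction. Corollary 1 shows that **T1** is optimal among reductions whose squared distance is a decreasing affine function of the inner product on the whole ball. We have not treated reductions outside that class.
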